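# Approximation Limits for the Distance from Calibration in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the distance from calibration can be measured from predictions and labels alone. Błasiok, Gopalan, Hu and Nakkiran showed that the $\ell_1$ distance admits a quadratic approximation and nothing better. Their framework allows other metrics, but for $\ell_p$ their arguments only place the best approximation degree between $1+1/p$ and $2p$.

We determine the achievable degrees for every symmetric norm. Degree below $2$ is never possible. Degree $2$ is possible if and only if an exponential random variable has finite norm. Degree $D>2$ is possible if and only if the indicator of an event of probability $t$ has norm $O(\log(e/t)^{-1/(D-1)})$. Thus the optimal degree is $2$ for every finite $p$ and $3$ for the sub-Gaussian norm, while the $\ell_\infty$ distance has no consistent measure in this model. The lower bounds come from one family of coin-tossing examples. We match them with a concentration inequality for adaptive binning.

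## 1 Introduction

A predictor $f:\mathcal X\to[0,1]$ is *calibrated* for a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$ if $\mathbb E[y\mid f(x)]=f(x)$. Błasiok, Gopalan, Hu and Nakkiran [BGHN23] proposed to quantify miscalibration by the distance from $f$ to the nearest calibrated predictor. An auditor usually sees only the pairs $(f(x),y)$, and these do not determine that distance. For the $\ell_1$ metric, [BGHN23] showed that they determine it up to a square: distance $\delta$ can look exactly like distance $\Theta(\sqrt\delta)$, but not like anything larger.

The $\ell_1$ metric gives little weight to large errors on small groups. A hospital may care whether *every* risk score is close to a calibrated one, or whether large corrections are exponentially rare. Such requirements correspond to stronger norms. The framework of [BGHN23] accommodates them, and the authors leave their study open. They observe that a consistent measure for $\ell_1$ is consistent for each finite $p$, at the cost of a factor $p$ in the approximation degree. This leads to three questions:

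- Is the factor $p$ necessary?
- Which norms give a distance that can be measured from predictions and labels, and how accurately?
- Does any norm lead to a new family of consistent measures that can be estimated efficiently?

### 1.1 Summary of Our Contributions

We answer these questions for all symmetric norms, which include the $\ell_p$, Orlicz and Lorentz norms.

- **A complete classification (Section 4).** For each norm we find the exact set of achievable approximation degrees.
- **Lower bounds (Section 5).** One family of examples gives all the impossibility results in the classification. It contains two indistinguishable instances whose $\ell_\infty$ distances are at most $1/n$ and exactly $1/2$.
- **A matching upper bound (Section 6).** A predictor that is close to a calibrated one has a calibrated binning whose error is controlled at all quantiles simultaneously.
- **Tight bounds for $\ell_p$ (Section 7).** We find, up to absolute constants, the largest upper $\ell_q$ distance compatible with a given lower $\ell_p$ distance. Smooth calibration has degree $\max\{2,p\}$ for $\ell_p$, and no weighted calibration error does better.
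- **Only one efficient family (Section 8).** If a norm has a consistent measure with polynomial sample complexity, its consistent measures are exactly those of $\ell_1$.

**Organization of this paper.** Section 2 gives an informal overview and Section 3 discusses related work. Sections 4–8 contain the formal statements and proofs.

## 2 Overview of Our Results

A measure has *degree* $D$ if some power of it lies between $\Omega(\mathsf{dCE}^D)$ and $O(\mathsf{dCE})$, where $\mathsf{dCE}$ is the true distance in the chosen norm. The table lists the best degree for measures that see only predictions and labels.

| Norm | From the arguments of [BGHN23] | Optimal degree |
|---|---|---|
| $\ell_1$ | $2$ | $2$ |
| $\ell_p$, $1<p<\infty$ | between $1+1/p$ and $2p$ | $2$ |
| sub-exponential, $\psi_1$ | no upper bound | $2$ |
| sub-Gaussian, $\psi_2$ | no upper bound | $3$ |
| $\psi_\alpha$, $\alpha\ge1$ | no upper bound | $1+\alpha$ |
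| $\ell_\infty$ | no upper bound | no consistent measure |

### 2.1 The Hard Example

Toss $n+1$ fair coins and let the label be the first one. By symmetry, the average of all the coins is calibrated. The average of the last $n$ coins is always within $1/n$ of it, yet is independent of the label. The auditor therefore cannot rule out that the label is pure noise. In that case the only calibrated predictor is the constant $1/2$, and the correction has Gaussian tails at scale $1/\sqrt n$. Making $n$ random gives our lower bounds.

### 2.2 Adaptive Binning

The upper bound says that this Gaussian behavior is the worst possible. Suppose the prediction $v$ is coupled to a calibrated prediction $u$, and think of mass moving from $v$ to $u$. An interval makes a good bin if little mass crosses its endpoints compared with the mass inside it.

We assign to each point the smallest radius within which a good bin can be found. Where this radius is large, every short interval has a large flow across its boundary. That is an isoperimetric inequality, and it forces the probability of such regions to decay quickly. We then extend a sparse set of good bins to a partition. For $\ell_p$ norms, the result is
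$$\boxed{\ \overline{\mathsf{dCE}}_{2p}\le C\sqrt{p\cdot\underline{\mathsf{dCE}}_p}\ }$$
where the bars denote the upper and lower distances. The square root, the factor $p$ and the index $2p$ are all optimal.

## 3 Related Work

**Distance from calibration.** The closest work is [BGHN23]. We use its definitions and its device of a randomly shifted grid. Its Theorem 6.2 proves $\overline{\mathsf{dCE}}_1\le4\sqrt{\underline{\mathsf{dCE}}_1}$, and the proof of its Lemma 4.4 turns this into degree $2p$ for $\ell_p$. The example in its Lemma 4.5, evaluated in $\ell_p$, rules out degree below $1+1/p$. We know of no better published bounds for $p>1$.

Later work on the $\ell_1$ distance includes fast testing [HJTY24], hardness of computation and estimation [Qia26, GSTT26], and additive gaps between the true and lower distances on finite sequences [QZ24, WY26]. Two-valued predictors that are independent of the label appear in expositions of the quadratic gap [GH25, Qia26]. Our estimation argument follows the earth mover's view of the lower distance in [GSTT26].

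**Concentration and isoperimetry.** Our $\ell_p$ inequality has the same form as Chatterjee's moment inequality for exchangeable pairs [Cha07], although we do not use that result. Averaging over level sets is the argument behind Cheeger's inequality [Che70]. Iterating such an inequality to obtain tail bounds goes back to Gromov and Milman [GM83]. Calibration through exchangeability, which our example uses, also underlies Venn predictors [VGS05].

## 4 A Framework for Symmetric Norms

**Notation.** For an integrable random variable $X$, let $X^*$ be the nonincreasing function on $(0,1]$ with the same distribution as $|X|$. Set
$$K_X(t)=\int_0^tX^*(s)\,ds=\max\{\mathbb E[|X|\omega]:\ 0\le\omega\le1,\ \mathbb E\omega\le t\},\tag{1}$$
where the maximum is over random variables $\omega$. The function $K_X$ is concave, and $K_X(t)/t$ is the average of the top $t$-fraction of $|X|$. We write $X\prec Y$ if $K_X\le K_Y$ on $(0,1]$. Throughout, $\mathcal E$ is an exponential variable of mean $1$, and $\mathcal E_T=\min\{\mathcal E,T\}$. Note that $K_{\mathcal E}(t)=t\log(e/t)$.

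**Definition 4.1 (Symmetric norm).** A *symmetric norm* is a norm $N=\|\cdot\|$ on $L^\infty[0,1]$ such that $\|1\|=1$ and $X\prec Y$ implies $\|X\|\le\|Y\|$. It applies to any bounded random variable through $\|X\|=\|X^*\|$. We define
$$\varphi(t)=\|\mathbf 1_{[0,t]}\|,\qquad \gamma=\sup_T\|\mathcal E_T\|.$$

By the Hardy–Littlewood–Pólya principle, every rearrangement-invariant Banach function norm is monotone under $\prec$ [BS88, Chapter 2]. Examples include the $\ell_p$ norms $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and the norms $\|X\|_{\psi_\alpha}=\inf\{\lambda>0:\mathbb E\exp(|X/\lambda|^\alpha)\le e\}$ for $\alpha\ge1$.

Every symmetric norm satisfies
$$\varphi(t)\,\frac{K_X(t)}t\ \le\ \|X\|\ \le\ \int_0^\infty\varphi(\Pr[|X|>\tau])\,d\tau.\tag{2}$$
The first inequality holds because $(K_X(t)/t)\mathbf 1_{[0,t]}\prec X$. For the second, apply the triangle inequality to $|X|\le\varepsilon+\varepsilon\sum_{j\ge1}\mathbf 1(|X|>j\varepsilon)$ and let $\varepsilon\to0$. Taking $t=1$ gives $\mathbb E|X|\le\|X\|$.

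### 4.1 Distances and Approximation Degree

The next two definitions are those of [BGHN23], with $N$ in place of $\ell_1$. Domains are discrete, and $\mathcal D_f$ is the law of $(f(x),y)$. For a law $\Gamma$ on $[0,1]\times\{0,1\}$, let $\mathsf{ext}(\Gamma)$ consist of the laws of triples $(u,v,y)$ with $(v,y)\sim\Gamma$ and $\mathbb E[y\mid u]=u$. A *calibrated post-processing* is a map $\kappa:[0,1]\to[0,1]$ with $\mathbb E_\Gamma[y\mid\kappa(v)]=\kappa(v)$.

**Definition 4.2 (True, lower and upper distance).**
$$\mathsf{dCE}_N(\mathcal D,f)=\inf_{g}\|f(x)-g(x)\|,\qquad \underline{\mathsf{dCE}}_N(\Gamma)=\inf_{\mathsf{ext}(\Gamma)}\|u-v\|,\qquad \overline{\mathsf{dCE}}_N(\Gamma)=\inf_\kappa\|\kappa(v)-v\|.$$
Here $g$ ranges over predictors calibrated for $\mathcal D$, and $\kappa$ over calibrated post-processings. We use the subscript $p$ when $N=\ell_p$.

Each $\kappa$ gives a calibrated predictor, and each calibrated predictor gives a coupling. Hence
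$$\underline{\mathsf{dCE}}_N(\mathcal D_f)\le\mathsf{dCE}_N(\mathcal D,f)\le\overline{\mathsf{dCE}}_N(\mathcal D_f).\tag{3}$$

**Definition 4.3 (Consistency).** A measure $\mu$ is in the *prediction-only access (PA) model* if it depends only on $\mathcal D_f$. For $c,s>0$, it is *$(c,s)$-consistent* for $N$ if there are $a,b>0$ such that, for all $\mathcal D$ and $f$,
$$b\cdot\mathsf{dCE}_N(\mathcal D,f)^s\le\mu(\mathcal D_f)\le a\cdot\mathsf{dCE}_N(\mathcal D,f)^c.$$
We then say that $\mu$ has *degree* $s/c$.

### 4.2 The Classification

**Theorem 4.4.** *Let $N$ be a symmetric norm. A PA measure of degree $D$ for $N$ exists if and only if one of the following holds:*

1. *$D=2$ and $\gamma<\infty$;*
2. *$D>2$ and $\varphi(t)=O\big(\log(e/t)^{-1/(D-1)}\big)$ on $(0,1]$.*

*In either case, $\underline{\mathsf{dCE}}_N$ is $(1,D)$-consistent.*

The table in Section 2 follows. We have $\gamma<\infty$ for every finite $p$ and for $\psi_1$. For $\psi_\alpha$ we have $\varphi(t)=\log(1+(e-1)/t)^{-1/\alpha}$, and $\gamma=\infty$ when $\alpha>1$. For $\ell_\infty$ we have $\varphi\equiv1$ on $(0,1]$ and $\gamma=\infty$.

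We prove necessity in Section 5 and sufficiency in Section 6.

## 5 Lower Bounds in the PA Model

Let $n$ be a random variable taking finitely many values in $\{1,2,\dots\}\cup\{\infty\}$. Let $S$ be the average of $n$ fair bits, with $S=1/2$ and $1/n=0$ when $n=\infty$.

**Lemma 5.1.** *There are a finite domain, a predictor $f$, and distributions $\mathcal D^1,\mathcal D^2$ with $\mathcal D^1_f=\mathcal D^2_f$ such that, for every symmetric norm,*
$$\mathsf{dCE}_N(\mathcal D^1,f)\le\|1/n\|,\qquad \mathsf{dCE}_N(\mathcal D^2,f)=\|S-1/2\|.$$

*Proof.* To sample $x$, first draw $n$. If $n$ is finite, let $x=(x_0,\dots,x_n)$ be uniform in $\{0,1\}^{n+1}$ and set
$$f(x)=\frac1n\sum_{i=1}^nx_i,\qquad g(x)=\frac1{n+1}\sum_{i=0}^nx_i.$$
If $n=\infty$, let $x=\bot$ and $f(\bot)=g(\bot)=1/2$. Under $\mathcal D^1$ the label is $x_0$, or a fair bit when $x=\bot$. Under $\mathcal D^2$ the label is a fair bit independent of $x$.

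In both cases $y$ is a fair bit independent of $f(x)$, so $\mathcal D^1_f=\mathcal D^2_f$. Under $\mathcal D^1$, symmetry of the coordinates gives $\mathbb E[y\mid n,g(x)]=g(x)$. Thus $g$ is calibrated, and $|f-g|\le1/n$. Under $\mathcal D^2$, every calibrated predictor equals $1/2$ almost surely. ∎

We will use the standard estimate that, for a constant $n\ge q\ge1$,
$$\|S-1/2\|_q=\Omega\big(\sqrt{q/n}\big).\tag{4}$$
To see this, split the bits into $\lfloor q\rfloor$ blocks of size at least $n/(2q)$. By symmetry and the Paley–Zygmund inequality, each block sum exceeds its mean by $\Omega(\sqrt{n/q})$ with probability $\Omega(1)$. All of them do so with probability $e^{-O(q)}$.

*Proof of Theorem 4.4 (Part 1: necessity).* Suppose a PA measure of degree $D$ exists. It takes the same value on the two instances of Lemma 5.1. So there is a constant $A$ such that, for every choice of the law of $n$,
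$$\|S-1/2\|^D\le A\,\|1/n\|.\tag{5}$$
We apply this to three laws.

**Constant $n$.** By (4), $\|S-1/2\|\ge\mathbb E|S-1/2|=\Omega(n^{-1/2})$. Letting $n\to\infty$ in (5) gives $D\ge2$.

**A rare finite $n$.** Let $n=k$ with probability $2^{-k}$, and $n=\infty$ otherwise. Then $\|1/n\|=\varphi(2^{-k})/k$, and $S=1$ with probability $2^{-2k}$. Hence (5) gives
$$\varphi(2^{-2k})^D\le2^DA\,\varphi(2^{-k})/k.$$
Put $a_k=k^{1/(D-1)}\varphi(2^{-k})$. Since $D/(D-1)\le2$, we obtain $a_{2k}^D\le A'a_k$ with $A'=2^{D+2}A$. By induction, $a_k\le\max\{a_1,(A')^{1/(D-1)}\}$ whenever $k$ is a power of two. As $\varphi$ is nondecreasing, $\varphi(t)=O(\log(e/t)^{-1/(D-1)})$.

**An exponential mixture.** Suppose now that $D=2$. Fix an integer $T\ge1$ and let $G=\min\{\lceil\mathcal E\rceil,T\}$. Take $n=M/G$, where $M$ is a large multiple of $T!$, and put $Y=2\sqrt M\,|S-1/2|$. By (5),
$$\|Y\|^2\le4A\|G\|\le4A(1+\|\mathcal E_T\|).\tag{6}$$
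As $M\to\infty$, the variable $Y$ converges in law to $\sqrt G\,|Z|$, where $Z$ is an independent standard Gaussian. For $k=1,\dots,T$,
$$\Pr[\sqrt G\,|Z|\ge k]\ge\Pr[G\ge k]\Pr[|Z|\ge\sqrt k]=e^{-O(k)}.$$
So there is an absolute constant $B\ge1$ such that, for large $M$, we have $\Pr[Y\ge k]\ge e^{-Bk}$ for $k=0,\dots,T$. Then $Y+1$ stochastically dominates $\mathcal E_T/B$. With (6), this gives
$$\|\mathcal E_T\|/B\le1+\sqrt{4A(1+\|\mathcal E_T\|)}.$$
Therefore $\|\mathcal E_T\|$ is bounded independently of $T$, and $\gamma<\infty$. ∎

## 6 Adaptive Interval Binning

The main result of this section does not refer to any norm.

**Theorem 6.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $(u,v,y)$ have a law in $\mathsf{ext}(\Gamma)$, and let $\Delta=|u-v|$. Then there is a calibrated post-processing $\kappa$ such that $H=|\kappa(v)-v|$ satisfies*
$$K_{H^2}(t)\le C_0\int_0^1\Delta^*(s)\min\{1,t/s\}\,ds\qquad\text{for all }t\in(0,1].\tag{7}$$

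**Corollary 6.2.** *For all $p\in[1,\infty)$ and $t\in(0,1]$, the same $H$ satisfies*
$$\|H\|_{2p}^2\le C_0\,p\,\|\Delta\|_p,\tag{8}$$
$$K_H(t)^2\le C_0\,K_\Delta(t)\cdot t\log(e/t).\tag{9}$$

*Proof.* Extend $\Delta^*$ by zero beyond $1$, and let
$$Q(x)=\int_x^1\Delta^*(s)\,\frac{ds}s=\int_1^\infty\Delta^*(\lambda x)\,\frac{d\lambda}\lambda.$$
By Fubini's theorem, (7) says that $H^2\prec C_0Q$. Minkowski's inequality gives Hardy's bound $\|Q\|_p\le\|\Delta\|_p\int_1^\infty\lambda^{-1-1/p}\,d\lambda=p\|\Delta\|_p$. This proves (8).

The integral in (7) is at most $K_\Delta(t)+t\Delta^*(t)\log(1/t)\le K_\Delta(t)\log(e/t)$. Also $K_H(t)^2\le tK_{H^2}(t)$ by Cauchy–Schwarz. This proves (9). ∎

We first use the corollary to finish the classification.

*Proof of Theorem 4.4 (Part 2: sufficiency).* Fix a coupling and let $\delta=\|\Delta\|$. We show that $\|H\|=O(\delta^{1/D})$. Taking the infimum over couplings then gives $\overline{\mathsf{dCE}}_N=O(\underline{\mathsf{dCE}}_N^{1/D})$, so $\underline{\mathsf{dCE}}_N$ is $(1,D)$-consistent by (3).

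**The case $D>2$.** Let $\tau\in(0,1)$ and suppose that $t=\Pr[H>\tau]$ is positive. Then $\tau\le K_H(t)/t$. By (9), (2) and the assumption on $\varphi$,
$$\tau^2\le C_0\,\frac{\delta}{\varphi(t)}\log(e/t)=O\big(\delta/\varphi(t)^D\big).$$
Thus $\varphi(\Pr[H>\tau])=O(\delta^{1/D}\tau^{-2/D})$. This is integrable on $(0,1)$ because $D>2$. Since $H\le1$, the claim follows from (2).

**The case $D=2$.** Let $\varepsilon>0$ and $T=\max\{1,1/\varepsilon\}$. We claim that
$$K_H(t)\le\sqrt{C_0}\,\big(K_\Delta(t)/\varepsilon+\varepsilon K_{\mathcal E_T}(t)\big).$$
For $t\le e^{-T}$, this holds because $K_H(t)\le t\le\varepsilon Tt=\varepsilon K_{\mathcal E_T}(t)$. For $t>e^{-T}$, we have $t\log(e/t)=K_{\mathcal E_T}(t)+e^{-T}\le2K_{\mathcal E_T}(t)$, so it follows from (9) and the AM–GM inequality.

Hence $H\prec\sqrt{C_0}\,(\Delta^*/\varepsilon+\varepsilon\mathcal E_T^*)$, and $\|H\|\le\sqrt{C_0}\,(\delta/\varepsilon+\varepsilon\gamma)$. Optimizing $\varepsilon$ gives $\|H\|\le2\sqrt{C_0\gamma\delta}$. ∎

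The rest of the section proves Theorem 6.1. If $\mathbb E\Delta=0$ we take $\kappa$ to be the identity, so assume that $\eta:=\sqrt{\mathbb E\Delta}>0$.

### 6.1 Flow and the Local Radius

Let $\nu$ be the law of $v$. Define the *flow* at $x\in\mathbb R$ by
$$F(x)=\Pr[\min\{u,v\}\le x<\max\{u,v\}].$$
It vanishes outside $[0,1)$, and $\int F=\mathbb E\Delta$. For an interval $J=(a,b]$, calibration of $u$ gives $\mathbb E[(y-u)\mathbf 1(u\in J)]=0$. Therefore
$$\big|\mathbb E[(y-u)\mathbf 1(v\in J)]\big|\le\mathbb E\big|\mathbf 1(v\in J)-\mathbf 1(u\in J)\big|\le F(a)+F(b).\tag{10}$$

**Definition 6.3 (Local radius).** An interval $J=(a,b]$ is *$r$-good* if $F(a)+F(b)<r\,\nu(J)$. A number $r\ge\eta$ is *admissible* at $x$ if $[x-r,x+r]$ contains an $r$-good interval. The *local radius* $\rho(x)$ is the infimum of the numbers admissible at $x$.

If $r$ is admissible at $x$, then every $r'\ge r+|x-x'|$ is admissible at $x'$. Also, $(-\varepsilon,1]$ is $r$-good for all $r,\varepsilon>0$. It follows that $\rho$ is $1$-Lipschitz on $\mathbb R$, and that $\eta\le\rho\le1$ on $[0,1]$.

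The definition gives the following isoperimetric inequality. If $r\ge\eta$, $b-a\le r$, and $(a,b]$ contains a point where $\rho>r$, then
$$r\,\nu((a,b])\le F(a)+F(b).\tag{11}$$

We will bound the errors of the binning in terms of
$$W(r)=\int_{\{\rho>r\}}F(x)\,dx.$$
This is the expected length of the part of the segment from $v$ to $u$ on which $\rho>r$. So $W(r)=0$ for $r\ge1$, and
$$W(r)\le\mathbb E[\Delta\,\mathbf 1(\rho(v)+\Delta>r)].\tag{12}$$

### 6.2 Concentration of the Local Radius

**Lemma 6.4.** *For $r\ge\eta$ and $0<h\le r$,*
$$\Pr[\rho(v)>r+h]\le\frac{4W(r)}{rh},\qquad \mathbb E\big[\rho(v)^2\mathbf 1(\rho(v)>2r)\big]\le96\,W(r).$$

*Proof.* We use the area formula [EG92]: for Lipschitz $\rho:\mathbb R\to\mathbb R$ and Borel $G\ge0$,
$$\int G(x)|\rho'(x)|\,dx=\int\sum_{x\in\rho^{-1}(\theta)}G(x)\,d\theta.$$
Draw $\theta$ uniformly from $(r,r+h)$ and let $L=\rho^{-1}(\theta)$. By the formula, $L$ is almost surely locally finite, and $\mathbb E\sum_{x\in L}F(x)\le W(r)/h$. Let $\Lambda$ be a uniformly shifted grid of mesh $r$.

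The points of $L\cup\Lambda$ divide $\mathbb R$ into intervals $(a,b]$ of length at most $r$. Keep those that contain a point where $\rho>r+h$. By continuity, $\rho\ge\theta>r$ at their endpoints. Summing (11) over these intervals gives
$$r\Pr[\rho(v)>r+h]\le2\sum_{x\in L}F(x)+2\sum_{x\in\Lambda:\ \rho(x)>r}F(x).$$
The right side has expectation at most $2W(r)/h+2W(r)/r\le4W(r)/h$. This proves the first bound.

For the second, let $s\ge r$ and take a uniformly shifted grid of mesh $s$. Keep the cells that contain a point where $2s<\rho\le4s$. Their endpoints satisfy $s<\rho\le5s$. Summing (11) and averaging over the shift gives
$$s^2\Pr[2s<\rho(v)\le4s]\le2\int_{\{s<\rho\le5s\}}F.$$
Multiply by $16$ and sum over $s=r,2r,4r,\dots$. Each point lies in at most three of the sets $\{s<\rho\le5s\}$, so the total is at most $96\,W(r)$. ∎

Lemma 6.4 bounds probabilities by $W$, while (12) bounds $W$ by probabilities. We alternate between the two. For $k\ge0$, define
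$$\delta_k=2^kK_\Delta(2^{-k}),\qquad r_k=8\sqrt{\delta_0+\dots+\delta_k}.$$
Then $\delta_0=\eta^2$ and $\delta_k\le\delta_{k+1}\le2\delta_k$. Also $\Pr[\Delta>\delta_k]\le2^{-k}$, because $\delta_k$ is the average of the top $2^{-k}$-fraction of $\Delta$.

**Lemma 6.5.** *For every $k\ge0$, we have $W(r_k)\le2K_\Delta(2^{-k})=2^{1-k}\delta_k$.*

*Proof.* For $k=0$, we have $W(r_0)\le\mathbb E\Delta=\delta_0$. Assume the bound for $k$. If $r_{k+1}\ge1$ then $W(r_{k+1})=0$, so suppose that $r_{k+1}<1$.

Put $h=16\delta_k/r_k$, which is at most $r_k$. By Lemma 6.4,
$$\Pr[\rho(v)>r_k+h]\le\frac{4\cdot2^{1-k}\delta_k}{16\delta_k}=2^{-k-1}.$$
Since $r_{k+1}^2\le3r_k^2$ and $r_k<1$,
$$r_{k+1}-r_k=\frac{64\,\delta_{k+1}}{r_k+r_{k+1}}\ge\frac{17\,\delta_{k+1}}{r_k}\ge h+\delta_{k+1}.$$
So $\rho(v)+\Delta>r_{k+1}$ implies that $\rho(v)>r_k+h$ or $\Delta>\delta_{k+1}$. Each of these events has probability at most $2^{-k-1}$. By (12) and (1), $W(r_{k+1})\le2K_\Delta(2^{-k-1})$. ∎

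### 6.3 Constructing the Bins

**Centers.** Start with $Z=\emptyset$. Call $x\in[0,1]$ *eligible* if $|x-z|\ge6\rho(x)$ for every $z\in Z$. The eligible set is compact. While it is nonempty, add to $Z$ an eligible point that minimizes $\rho$.

The radii of the chosen points are nondecreasing, so distinct centers satisfy
$$|z-z'|\ge6\max\{\rho(z),\rho(z')\}\ge6\eta.\tag{13}$$
The process therefore stops, and at that point
$$\operatorname{dist}(x,Z)<6\rho(x)\qquad\text{for all }x\in[0,1].\tag{14}$$
Write $Z=\{z_1<\dots<z_m\}$. For each $i$, choose a $2\rho(z_i)$-good interval $J_i=(a_i,b_i]$ inside $[z_i-2\rho(z_i),z_i+2\rho(z_i)]$.

**Cuts.** For $1\le i<m$, let $d_i=z_{i+1}-z_i$, and let $T_i$ be the middle third of $[z_i,z_{i+1}]$. Let $\bar F_i$ be the average of $F$ over $T_i$, and choose $x_i\in T_i$ with $F(x_i)\le\bar F_i$. By (13) we have $b_i\le x_i\le a_{i+1}$. By (14) we have $\rho>d_i/18$ on $T_i$.

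We cut at $x_i$ unless one side has too little mass to absorb the flow there. Let $M_i^-=\nu((a_i,x_i])$ and $M_i^+=\nu((x_i,b_{i+1}])$. Define the cut $s_i$ as follows:

- If $d_i\min\{M_i^-,M_i^+\}\ge\bar F_i$, let $s_i=x_i$.
- Otherwise, let $s_i=b_i$ if $M_i^-\le M_i^+$, and $s_i=a_{i+1}$ if $M_i^->M_i^+$.

Set $s_0=-\infty$ and $s_m=\infty$, where the flow is zero. The bins are $B_i=(s_{i-1},s_i]$. Each $B_i$ contains $J_i$, so it has positive mass. Let $R_i=(\min\{s_i,x_i\},\max\{s_i,x_i\}]$. These sets are disjoint because $R_i\subseteq(b_i,a_{i+1}]$.

**Claim 6.6.** *For $1\le i<m$,*
$$F(s_i)\le\bar F_i,\qquad F(s_i)\le d_i\min\{\nu(B_i),\nu(B_{i+1})\},\qquad d_i\,\nu(R_i)\le\bar F_i.$$

*Proof.* Under the first rule, $\nu(B_i)\ge M_i^-$, $\nu(B_{i+1})\ge M_i^+$ and $R_i=\emptyset$, so all three bounds hold.

Under the second rule, suppose that $M_i^-\le M_i^+$; the other case is symmetric. Since $J_i$ is $2\rho(z_i)$-good and $2\rho(z_i)\le d_i$,
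$$F(s_i)=F(b_i)\le d_i\,\nu(J_i)\le d_iM_i^-<\bar F_i.$$
Both adjacent bins have mass at least $\nu(J_i)$, because $B_i\supseteq J_i$ and $\nu(B_{i+1})\ge M_i^+\ge M_i^-$. Finally, $\nu(R_i)\le M_i^-$. ∎

*Proof of Theorem 6.1.* Let $I$ be the index of the bin containing $v$, and let $\kappa(v)=\mathbb E[y\mid I]$. This is a calibrated post-processing. Define
$$X_1=\sum_{i<m}d_i\mathbf 1(v\in R_i),\qquad X_2=\sum_{i<m}\frac{F(s_i)}{\nu(B_i)}\mathbf 1(v\in B_i),\qquad X_3=\sum_{i<m}\frac{F(s_i)}{\nu(B_{i+1})}\mathbf 1(v\in B_{i+1}).$$
In each sum, the terms have disjoint supports. By Claim 6.6, the $i$th term is at most $d_i$ and has mean at most $\bar F_i$. Hence, for $j=1,2,3$ and $r>0$,
$$\mathbb E[X_j^2\mathbf 1(X_j>18r)]\le\sum_{i:\ d_i>18r}d_i\bar F_i=3\sum_{i:\ d_i>18r}\int_{T_i}F\le3W(r).\tag{15}$$

Let $Y=|v-z_I|$. We claim that
$$Y\le12\rho(v)+2X_1.\tag{16}$$
If $v\in R_i$, then $I\in\{i,i+1\}$ and $v\in[z_i-d_i/3,\,z_{i+1}+d_i/3]$, so $Y\le2d_i$. If $v$ lies in no $R_i$, then $x_{I-1}<v\le x_I$, where $x_0=-\infty$ and $x_m=\infty$. Since the other $x_i$ lie in the middle thirds, $Y\le2\operatorname{dist}(v,Z)\le12\rho(v)$.

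Now write $\kappa(v)-v=\mathbb E[y-u\mid I]+\mathbb E[u-v\mid I]+\mathbb E[v-z_I\mid I]+(z_I-v)$. By (10),
$$H\le X_2+X_3+\mathbb E[\Delta\mid I]+\mathbb E[Y\mid I]+Y.\tag{17}$$

Fix $t=2^{-k}$ and define $\|X\|_{(t)}=\sqrt{K_{X^2}(t)/t}$. By (1), this is a maximum of weighted $\ell_2$ seminorms, so it is monotone and obeys the triangle inequality. By (1) and Jensen's inequality, conditional expectation does not increase it. For every $a\ge0$ it also satisfies
$$\|X\|_{(t)}^2\le a^2+\mathbb E[X^2\mathbf 1(|X|>a)]/t.$$
Lemma 6.5 gives $W(r_k)/t\le2\delta_k\le r_k^2/32$. Using (15), Lemma 6.4 and $\Delta^2\le\Delta$ in turn, we get
$$\|X_j\|_{(t)}\le19r_k,\qquad\|\rho(v)\|_{(t)}\le3r_k,\qquad\|\Delta\|_{(t)}\le r_k.$$
By (16) and (17), $\|H\|_{(t)}\le187r_k$. Therefore $K_{H^2}(t)=O(t\sum_{j\le k}\delta_j)$. Finally,
$$t\sum_{j=0}^k\delta_j=t\int_0^1\Delta^*(s)\sum_{j=0}^k2^j\mathbf 1(s\le2^{-j})\,ds\le2\int_0^1\Delta^*(s)\min\{1,t/s\}\,ds.$$
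This proves (7) when $t$ is a power of two. Rounding any other $t$ up to a power of two costs a further factor of $2$. ∎

## 7 The $\ell_p$ Distances and Smooth Calibration

For $\ell_p$ norms, our bounds match up to constants that do not depend on $p$. They do so even when the two distances use different norms.

**Theorem 7.1.** *For $1\le p\le\infty$, $1\le q<\infty$ and $0<\delta\le1$,*
$$\sup\big\{\overline{\mathsf{dCE}}_q(\Gamma):\ \underline{\mathsf{dCE}}_p(\Gamma)\le\delta\big\}=\Theta\Big(\min\{1,q\delta\}^{\min\{1/2,\ p/q\}}\Big),$$
*where the implied constants are absolute.*

*Proof.* The supremum is at most $1$ and is nondecreasing in $\delta$, so we may assume that $q\delta\le1$.

For the upper bound, first suppose that $q\le2p$. Applying (8) with exponent $\max\{1,q/2\}\le p$ gives $\overline{\mathsf{dCE}}_q\le\sqrt{C_0q\delta}$. If $q>2p$, then $\mathbb EH^q\le\mathbb EH^{2p}$, and (8) gives $\overline{\mathsf{dCE}}_q\le(C_0p\delta)^{p/q}\le\sqrt{C_0}\,(q\delta)^{p/q}$.

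For the lower bound, we use Lemma 5.1 with (3) and (4). Taking $n=\lceil1/\delta\rceil$ gives $\|1/n\|_p\le\delta$ and $\|S-1/2\|_q=\Omega(\sqrt{q\delta})$. For finite $p$, we may instead take $n=\lceil q\rceil$ with probability $(q\delta)^p$, and $n=\infty$ otherwise. Then $\|1/n\|_p\le\delta$ and $\|S-1/2\|_q=\Omega((q\delta)^{p/q})$. ∎

For a family $\mathcal W$ of functions on $[0,1]$, the *weighted calibration error* [GKSZ22] is $\sup_{w\in\mathcal W}|\mathbb E[(y-v)w(v)]|$. Kernel calibration errors have this form. So does the *smooth calibration error* $\mathsf{smCE}$ [KF08], for which $\mathcal W$ consists of the $1$-Lipschitz functions into $[-1,1]$. By [BGHN23, Theorem 7.3],
$$\tfrac12\,\underline{\mathsf{dCE}}_1\le\mathsf{smCE}\le2\,\underline{\mathsf{dCE}}_1.$$

**Theorem 7.2.** *For $1\le p<\infty$, the smooth calibration error is $(1,\max\{2,p\})$-consistent for $\ell_p$. No weighted calibration error has smaller degree.*

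*Proof.* We have $\mathsf{smCE}\le2\,\underline{\mathsf{dCE}}_1\le2\,\mathsf{dCE}_p$. In the other direction, (8) with exponent $1$ gives
$$(\mathsf{dCE}_p)^{\max\{2,p\}}\le(\overline{\mathsf{dCE}}_2)^2\le C_0\,\underline{\mathsf{dCE}}_1\le2C_0\,\mathsf{smCE}.$$

Every PA measure has degree at least $2$ by Theorem 4.4. For the lower bound of $p$, let $0<\beta<1/2$ and compare two instances.

- In the first, $f\equiv1/2$ and $\mathbb Ey=1/2+\beta$. Here $\mathsf{dCE}_p\le\beta$.
- In the second, $y\equiv1$, while $f=1/2$ with probability $2\beta$ and $f=1$ otherwise. Here $\mathsf{dCE}_p=(2\beta)^{1/p}/2$.

Both have $\mathbb E[(y-v)w(v)]=\beta w(1/2)$ for every $w$. A weighted calibration error of degree $D$ therefore forces $\beta^{D/p}=O(\beta)$, so $D\ge p$. ∎

Smooth calibration is thus optimal among all PA measures exactly when $p\le2$.

## 8 Estimating the Distances from Random Samples

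Call a measure *sample-efficient* if it can be estimated within $\varepsilon$, with probability $2/3$, from $\mathrm{poly}(1/\varepsilon)$ samples.

**Theorem 8.1.** *For a symmetric norm $N$, the following are equivalent:*

1. *Some consistent measure for $N$ is sample-efficient.*
2. *$\varphi(t)=O(t^\beta)$ for some $\beta\in(0,1]$.*
3. *$N$ and $\ell_1$ have the same consistent measures.*

*When they hold, $\underline{\mathsf{dCE}}_N$ is sample-efficient and has degree $2$. For $N=\ell_p$ with $p$ fixed and finite, it can also be estimated in time $\mathrm{poly}(1/\varepsilon)$.*

*Proof.* Assume the first statement. Let $y\equiv1$, and let $f=0$ with probability $t$ and $f=1$ otherwise. The true distance is $\varphi(t)$. An estimator for a consistent measure distinguishes this instance from the one with $t=0$ using $\mathrm{poly}(1/\varphi(t))$ samples. That task needs at least $1/(3t)$ samples, which gives the second statement.

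Assume the second statement. By (2) and Jensen's inequality, every $|X|\le1$ satisfies
$$\mathbb E|X|\le\|X\|=O\big((\mathbb E|X|)^\beta\big).\tag{18}$$
So $\mathsf{dCE}_N$ and $\mathsf{dCE}_1$ are polynomially related, which gives the third. The third implies the first because $\mathsf{smCE}$ is consistent for $\ell_1$ and can be estimated from $O(\varepsilon^{-2})$ samples [BGHN23, Section 9].

Now suppose that the statements hold. By (2), $\gamma\le\int_0^\infty\varphi(e^{-\tau})\,d\tau<\infty$, so $\underline{\mathsf{dCE}}_N$ has degree $2$.

**Samples.** Suppose $(v,y)\sim\Gamma$ and $(v',y')\sim\Gamma'$ can be coupled with $\mathbb E[|v-v'|+|y-y'|]\le\xi$. Glue this coupling to any law in $\mathsf{ext}(\Gamma)$, and put $u'=\mathbb E[y'\mid u]$. Then $(u',y')$ is calibrated and $\mathbb E|u'-u|\le\xi$. By (18), $\|u'-v'\|\le\|u-v\|+O(\xi^\beta)$. By symmetry,
$$|\underline{\mathsf{dCE}}_N(\Gamma)-\underline{\mathsf{dCE}}_N(\Gamma')|=O(\xi^\beta).$$
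If $\Gamma'$ is the empirical law of $n$ samples, we may take $\xi=O(n^{-1/2})$ with probability $2/3$. This is the standard Wasserstein rate on a bounded interval, applied to $v+3y$.

**Time.** We may restrict $u$ to a grid of mesh at most $\varepsilon$ containing $0$ and $1$, at an additive cost of $\varepsilon$. Given $u$, draw a neighboring grid point $u'$ with mean $u$, and then draw a label with mean $u'$. The joint law of $u$ and this label is that of $(u,y)$, so we can glue $u'$ to the original triple. The result is calibrated and has $|u'-u|\le\varepsilon$.

For the empirical law, minimizing $\mathbb E|u-v|^p$ over such couplings is a linear program of polynomial size. As in [BGHN23], its constraints fix the law of $(v,y)$ and require $\mathbb E[(y-u)\mathbf 1(u=a)]=0$ at each grid point $a$. ∎
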